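\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,enumitem}
\usepackage[round]{natbib}

\newtheorem{fact}{Fact}
\newtheorem{prop}{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\N}{\mathcal{N}}
\DeclareMathOperator{\Var}{Var}

\title{Folding at the Boundary: A Short Proof of the $2/\pi$ Rate\\ for Balanced Sampling with Pseudo-Labels}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Balanced sampling with pseudo-labels corrects class imbalance when true labels are unavailable. The main theorem behind the ImGCL framework of Zeng et al.\ states that, for two Gaussian classes, a decision boundary close to the balanced optimum converges to it with linear rate $2/\pi$. The original proof expands the masses and means of truncated Gaussians to first order, and leaves the remainder and the final maximization unproved. We give a shorter and complete proof. Specifically, we fold the data at the current boundary and express the update exactly through the smaller of two independent absolute Gaussians. Two elementary estimates then yield the theorem, with explicit constants in its closeness assumptions. A separate argument from the same formula shows that these assumptions can be dropped, so the rate $2/\pi$ holds from every initial boundary.
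\end{abstract}

\section{Introduction}
Classifiers trained on imbalanced data tend to favor the head classes, and progressively balanced sampling~(PBS) counters this by evening out the class frequencies during training~\citep{kang}. Since PBS needs labels, \citet{zeng} run it on pseudo-labels obtained by clustering. They support the resulting framework, ImGCL, with a convergence theorem for two Gaussian classes (their Proposition~1): once the boundary is near the balanced optimum, each round multiplies its error by at most $2/\pi$.

Although the statement is simple, its proof runs through fourteen displayed computations. It linearizes the mass and the mean of each class on each side of the boundary, linearizes two quotients, and arrives at a coefficient involving the normal density and distribution function. That this coefficient is at most $2/\pi$ is then asserted without proof. The discarded terms also need attention, because the coefficient tends to $2/\pi$ as the classes merge. We know of no other proof, which leads us to ask:

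\emph{Can the rate $2/\pi$ be obtained without computing the truncated moments?}

In this paper, we show that it can. A two-Gaussian mixture, viewed from its own Bayes boundary, consists of two opposite exponential tilts of one folded normal distribution. Both sides of the boundary can therefore be treated at once. Our contributions are the following:
\begin{itemize}[leftmargin=12pt]
\item \emph{An exact update:} we replace the linearizations by one identity (Fact~\ref{fact}).
\item \emph{A short and complete proof:} we deduce the theorem of Zeng et al.\ with the constant $2/\pi$ and no neglected terms (Proposition~\ref{local}). The whole proof is Appendices~\ref{pf:fact} and~\ref{pf:local}, and it uses only calculus and basic properties of Gaussians.
\item \emph{A global guarantee:} as a supplement, we remove both closeness assumptions (Proposition~\ref{global}).
\end{itemize}

\section{Background}
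We write $\varphi$ and $\Phi$ for the standard normal density and distribution function. Earlier work and the origins of our tools are discussed in Appendix~\ref{related}.

\paragraph{Two Gaussian Classes.}
The two classes have feature distributions $\N(\mu_1,\sigma^2)$ and $\N(\mu_2,\sigma^2)$, where $\mu_1<\mu_2$. The Bayes boundary of a mixture of them is the point at which the two weighted densities agree. For equal weights it is $\theta^*=(\mu_1+\mu_2)/2$, the balanced optimum.

\paragraph{Balanced Sampling with Pseudo-Labels.}
We study the population iteration that \citet{zeng} specify in the proof of their proposition. At step $t$, the selected data have true class proportions $p_t$ and $q_t=1-p_t$, and the model ties these to the current boundary $\hat\theta_t$ by the Bayes relation
\begin{equation}
\frac{p_t}{q_t}=\exp\frac{(\hat\theta_t-\theta^*)(\mu_2-\mu_1)}{\sigma^2}.
\label{weights}
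\end{equation}
Each point is pseudo-labeled by its side of $\hat\theta_t$, and the two pseudo-classes receive equal weight in the next estimate:
\begin{equation}
\hat\theta_{t+1}=\frac{\E[X\mid X<\hat\theta_t]+\E[X\mid X>\hat\theta_t]}{2},
\qquad X\sim p_t\,\N(\mu_1,\sigma^2)+q_t\,\N(\mu_2,\sigma^2).
\label{update}
\end{equation}
We measure the separation and the error in units of $\sigma$, putting $a=(\mu_2-\mu_1)/(2\sigma)$ and $\delta_t=(\hat\theta_t-\theta^*)/\sigma$.

\section{Folding: The Proposed Analysis}
We begin with the exact form of the update, then state the convergence theorem, and end with its global version. All proofs are in Appendix~\ref{proofs}.

\subsection{The Exact Update}
Let $W,W'$ be independent $\N(a,1)$ variables. Their difference $U=W-W'\sim\N(0,2)$ and sum $V=W+W'\sim\N(2a,2)$ are jointly Gaussian and uncorrelated, hence independent. Our analysis rests on the variable
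\begin{equation}
D=\bigl|\,|W|-|W'|\,\bigr|=\min(|U|,|V|),
\label{min}
\end{equation}
where the second equality is checked according to whether $W$ and $W'$ have the same sign.

\begin{fact}
\label{fact}
Under Eqs.~\ref{weights} and~\ref{update}, $\delta_t=0$ implies $\delta_{t+1}=0$, and otherwise
\[
\delta_{t+1}=\bigl(1-\rho_a(|\delta_t|)\bigr)\,\delta_t,
\qquad\text{where}\quad
\rho_a(\delta)=\frac{\E[D\sinh(\delta D)]}{2\delta\,\E[\cosh(\delta D)]}.
\]
\end{fact}

\paragraph{Interpretation.}
One round removes the fraction $\rho_a$ of the error. As the error tends to zero, this fraction tends to $\frac12\E[D^2]=\Var|W|$. Separating the classes pushes $V$ away from zero and leaves $U$ alone, so it enlarges $D$. The worst case is thus $a=0$, where $\Var|W|=1-2/\pi$.

\subsection{Linear Convergence}
The following is Proposition~1 of \citet{zeng}.

\begin{prop}
\label{local}
Let $\hat\theta_t$ follow Eqs.~\ref{weights} and~\ref{update}. If at some step $T$
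\[
|\hat\theta_T-\theta^*|\le\tfrac14(\mu_2-\mu_1)
\qquad\text{and}\qquad
|\hat\theta_T-\theta^*|\,(\mu_2-\mu_1)\le\sigma^2,
\]
then $|\hat\theta_{t+1}-\theta^*|\le\frac2\pi|\hat\theta_t-\theta^*|$ for all $t\ge T$. In particular, $\hat\theta_t\to\theta^*$.
\end{prop}

\paragraph{Interpretation.}
The original hypotheses are $|\hat\theta_T-\theta^*|\ll\mu_2-\mu_1$ and $|\hat\theta_T-\theta^*|(\mu_2-\mu_1)\ll\sigma^2$. Proposition~\ref{local} shows that the two symbols $\ll$ may be replaced by the constants $1/4$ and $1$, uniformly in $\mu_1$, $\mu_2$ and $\sigma$.

\subsection{Global Convergence}
The next result is not used in the proof of Proposition~\ref{local}. It comes from a finer estimate of $\rho_a$.

\begin{prop}
\label{global}
Let $\hat\theta_t$ follow Eqs.~\ref{weights} and~\ref{update} from any real initial value. Whenever $\hat\theta_t\ne\theta^*$,
\[
0\le\frac{\hat\theta_{t+1}-\theta^*}{\hat\theta_t-\theta^*}\le\frac2\pi .
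\]
\end{prop}

\paragraph{Interpretation.}
In this model the boundary needs no warm start and never overshoots. By Eq.~\ref{weights}, each round multiplies the logarithm of the imbalance ratio by at most $2/\pi$, however large that ratio is.

\section{Case Study: Recovering the First-Order Rate}
We now compare Fact~\ref{fact} with the original calculation. Since $\E|W|=2\varphi(a)+a(2\Phi(a)-1)$ and $\E[W^2]=1+a^2$, dominated convergence gives
\[
\lim_{\delta\to0}\bigl(1-\rho_a(\delta)\bigr)=1-\Var|W|=(\E|W|)^2-a^2
=\bigl(2\varphi(a)+2a\Phi(a)\bigr)\bigl(2\varphi(a)-2a\Phi(-a)\bigr).
\]
This is exactly the coefficient at which the proof of \citet{zeng} ends. Its bound by $2/\pi$ is thus the statement that a folded normal of fixed scale has least variance when $a=0$. The coefficient tends to $2/\pi$ as $a\to0$, so neither proposition holds for all separations with a smaller constant.

\section{Conclusion}
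We have proved the $2/\pi$ convergence theorem for balanced sampling with pseudo-labels by folding the data at the decision boundary, and extended it to every initial boundary. Like the original theorem, our results concern the population model of Eqs.~\ref{weights} and~\ref{update}. Finite samples and learned graph representations remain outside its scope.

\appendix
\section{Mathematical Proofs}
\label{proofs}

\subsection{Proof of Fact~\ref{fact}}
\label{pf:fact}
Shift and scale so that $\theta^*=0$ and $\sigma=1$, and write $\delta=\delta_t$. Since $p_t/q_t=e^{2a\delta}$, the density of $X$ at $\delta\pm r$, for $r>0$, is proportional to
\begin{equation}
e^{a\delta}\varphi(\delta\pm r+a)+e^{-a\delta}\varphi(\delta\pm r-a)
\;\propto\; e^{\mp\delta r}\,\varphi(r)\cosh(ar).
\label{fold}
\end{equation}
Up to a constant, $\varphi(r)\cosh(ar)$ is the density of $R=|W|$ and of $R'=|W'|$. Adding the two conditional means and using independence,
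\[
2\delta_{t+1}
=2\delta-\frac{\E[Re^{\delta R}]}{\E[e^{\delta R}]}+\frac{\E[R'e^{-\delta R'}]}{\E[e^{-\delta R'}]}
=2\delta-\frac{\E[(R-R')e^{\delta(R-R')}]}{\E[e^{\delta(R-R')}]}.
\]
As $R-R'$ is symmetric with absolute value $D$, the last quotient is $\E[D\sinh(\delta D)]/\E[\cosh(\delta D)]$. \qed

\subsection{Proof of Proposition~\ref{local}}
\label{pf:local}
The hypotheses persist when the error shrinks, so it suffices to treat one step with $\delta=|\delta_t|>0$. They say that $2\delta\le a$ and $2\delta\le1/a$, whence $2\delta\le1$.

Put $v(a)=\frac12\E[D^2]=\Var|W|$. Since $D\le|U|$, the two expectations in $\rho_a(\delta)$ satisfy
\begin{equation}
\begin{aligned}
2\delta\,v(a)&\le\E[D\sinh(\delta D)]\le\E[U\sinh(\delta U)]=2\delta e^{\delta^2},\\
1&\le\E[\cosh(\delta D)]\le\E[\cosh(\delta U)]=e^{\delta^2}.
\end{aligned}
\label{sandwich}
\end{equation}

By Eq.~\ref{min}, $v$ is nondecreasing on $[0,\infty)$, because $\Pr(|V|>s)$ is nondecreasing in $a$ for each $s$. For $Z\sim\N(0,1)$ and $b\ge0$, the function $\E|Z+b|$ starts at $\sqrt{2/\pi}$ and has derivative $2\Phi(b)-1\le b\sqrt{2/\pi}$. Hence, for $0\le b\le1$,
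\[
v(b)\ge1+b^2-\frac2\pi\Bigl(1+\frac{b^2}2\Bigr)^2\ge\Bigl(1-\frac2\pi\Bigr)\Bigl(1+\frac{b^2}2\Bigr),
\]
the last two expressions differing by $b^2(\pi-2-b^2)/(2\pi)\ge0$.

Take $b=2\delta$. As $\delta^2\le\frac14$, we have $e^{\delta^2}\le1+2\delta^2\le\frac32$, and Eq.~\ref{sandwich} gives
\[
1-\frac2\pi\le v(2\delta)\,e^{-\delta^2}\le v(a)\,e^{-\delta^2}\le\rho_a(\delta)\le e^{\delta^2}\le\frac32 .
\]
Thus $|1-\rho_a(\delta)|\le2/\pi$, and Fact~\ref{fact} finishes the proof. \qed

\subsection{Proof of Proposition~\ref{global}}
By Fact~\ref{fact}, it suffices to show that $1\ge\rho_a(\delta)\ge\rho_0(\delta)\ge1-2/\pi$ for every $\delta>0$. We prove the three inequalities in this order.

\paragraph{No Overshoot.}
Integration by parts gives $\E[Uf(U)]=2\E[f'(U)]$ for every bounded Lipschitz $f$. Condition on $V$ and take $f(u)=\operatorname{sign}(u)\sinh(\delta\min(|u|,|V|))$. Then
\[
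\E[D\sinh(\delta D)]\le\E[Uf(U)]
=2\delta\,\E\bigl[\cosh(\delta D)\mathbf 1_{\{|U|<|V|\}}\bigr]\le2\delta\,\E[\cosh(\delta D)],
\]
so $\rho_a(\delta)\le1$.

\paragraph{Reduction to Zero Separation.}
If $\psi$ is the density of $|U|$, then $|V|$ has density $e^{-a^2}\cosh(as)\psi(s)$. Their minimum $D$ therefore has density
\[
g_a(s)=e^{-a^2}\psi(s)\int_s^\infty\bigl(\cosh(as)+\cosh(au)\bigr)\psi(u)\,du,\qquad s>0.
\]
The ratio $L(s)=g_a(s)/g_0(s)=\frac12e^{-a^2}\bigl(\cosh(as)+\E[\cosh(aU)\mid|U|>s]\bigr)$ is nondecreasing, and so is $h(s)=s\tanh(\delta s)$. Let $S,S'$ be independent with density proportional to $\cosh(\delta s)g_0(s)$. Expanding $\E[(h(S)-h(S'))(L(S)-L(S'))]\ge0$, in which all terms are finite because $D\le|U|$, yields
\[
2\delta\,\rho_a(\delta)=\frac{\E[h(S)L(S)]}{\E[L(S)]}\ge\E[h(S)]=2\delta\,\rho_0(\delta).
\]

\paragraph{Zero Separation.}
The proof of Fact~\ref{fact} also applies to $a=0$, where $X\sim\N(0,1)$. With $G=4\Phi(1-\Phi)$, it gives
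\[
\bigl(1-\rho_0(\delta)\bigr)\delta
=\frac12\Bigl(\frac{\varphi(\delta)}{1-\Phi(\delta)}-\frac{\varphi(\delta)}{\Phi(\delta)}\Bigr)
=-\frac{G'(\delta)}{2G(\delta)}.
\]
Now $G(\delta)=1-(2\Phi(\delta)-1)^2$ is the probability that a standard planar Gaussian falls outside $[-\delta,\delta]^2$. In polar coordinates, $G(\delta)=\frac4\pi\int_0^{\pi/4}w(\alpha)\,d\alpha$, where $w(\alpha)=\exp(-\frac12\delta^2\sec^2\alpha)$. Differentiating under the integral,
\[
1-\rho_0(\delta)=\frac12\cdot\frac{\int_0^{\pi/4}w(\alpha)\sec^2\alpha\,d\alpha}{\int_0^{\pi/4}w(\alpha)\,d\alpha}
\le\frac12\cdot\frac4\pi\int_0^{\pi/4}\sec^2\alpha\,d\alpha=\frac2\pi .
\]
The inequality follows by the same expansion as above, since $w$ decreases and $\sec^2$ increases. \qed

\section{More Discussions on Pseudo-Labeling and Gaussian Inequalities}
\label{related}

\noindent\textbf{Pseudo-Labeling and Clustering.}
The closest work is \citet{zeng}, to whom the iteration, the local statement and the constant $2/\pi$ are due. Earlier, \citet{yang} analyzed one round of the midpoint estimator for two Gaussian classes, with pseudo-label errors modeled by Bernoulli variables. Eq.~\ref{update} by itself is a step of the algorithm of \citet{lloyd}, whose convergence rate was studied by \citet{kieffer} and, for mixtures, by \citet{lu}. Global convergence of EM for two Gaussians was established by \citet{xu} and \citet{dtz}, and the mean of the folded normal appears in the latter work.

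These analyses keep the data distribution fixed, whereas Eq.~\ref{weights} lets it change with the boundary. We inherit Eq.~\ref{weights} from Zeng et al.\ as part of the model, and do not derive it from a particular sampler. The theorem would be false with fixed weights $p>q$. Indeed, at the boundary $\theta^*=0$, the densities of $|X|$ on the left and on the right would have ratio proportional to $(pe^{2ar}+q)/(qe^{2ar}+p)$. This is strictly increasing, so the left mean would lie farther from $0$ than the right mean, and $\theta^*$ would not be a fixed point.

\medskip
\noindent\textbf{Gaussian Inequalities.}
The individual tools are classical. The hyperbolic cosine form of the folded normal density and its moments are reviewed by \citet{tsagris}. Passing to an independent copy, and to the sum and difference of two Gaussians, are standard devices. The proof of Proposition~\ref{global} also uses Gaussian integration by parts~\citep{stein} and Chebyshev's association inequality. Its last step is a differential form of the inequality $(2\Phi(\delta)-1)^2\le1-e^{-2\delta^2/\pi}$ of \citet{polya}, and reading the left side as the Gaussian measure of a square is likewise an old idea. What we add is the folding step in Eq.~\ref{fold} and its combination with Eq.~\ref{min}, which make these tools applicable to the iteration.

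\end{document}
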